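\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{principle}{Principle}
\newtheorem{formalization}{Formalization}

\DeclareMathOperator{\graph}{graph}
\DeclareMathOperator{\An}{An}
\DeclareMathOperator{\Rel}{Rel}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\fP}{\mathfrak{P}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}

\begin{document}
\title{How Rules Determine Causal Relevance: \\ Exact Criteria for Interventions in Abductive Logic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Exact Criteria for Interventions in Abductive Logic Programs}
\institute{}
\maketitle

\begin{abstract}
R\"uckschlo{\ss} and Weitk\"amper give abductive logic programs a causal reading under the stable model semantics. They prove that stratified programs satisfy causal irrelevance and that, in the absence of observations, this principle implies non-interference: interventions affect only their descendants. This paper makes both the hypothesis and the conclusion exact, for finite propositional normal programs. For consistent programs the two principles are equivalent, and they hold precisely if consistency survives every intervention. The main result then admits observations. We measure the belief in a statement by the probability that independently drawn abducibles explain it, and we allow every atom to have private abducibles. A linear-time test on the signed dependence graph decides whether an intervention leaves the beliefs about given atoms, conditional on literals compatible with the intervention, unchanged in all programs over this graph that satisfy causal irrelevance. A companion test decides conditional independence. Whenever a test fails, there is a stratified counterexample. The tests depend on the observed truth values. They lie strictly between d-separation, which is unsound even for stratified programs, and $\sigma$-separation.

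\keywords{Stable Model Semantics \and Abductive Logic Programming \and Causal Irrelevance \and Interventions \and Do-Calculus}
\end{abstract}

\section{Introduction}

Much of the practical value of Pearl's theory of causality~\cite{Pearl} lies in statements of irrelevance. Before any mechanism has been specified, a causal diagram tells us which actions cannot matter to a question, and when seeing a fact is as good as bringing it about. The do-calculus, which collects these statements, presupposes an acyclic diagram. Many situations, however, involve feedback.

\begin{example}\label{ex:flat}
Ada and Ben share a flat. Write $a$ and $b$ for the events that they are infected with a virus. Ben may pick it up on the train ($t$) or at work ($u$), and Ada may pick it up in town ($v$). Ada always passes it on to Ben, whereas Ben passes it on only if they share a meal ($m$). This gives the clauses
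\begin{align*}
& b \leftarrow t && b \leftarrow u && a \leftarrow v && b \leftarrow a && a \leftarrow b, m
\end{align*}
with abducibles $t,u,v,m$. The stable model semantics excludes that the two infect each other when neither has picked up the virus.
\end{example}

R\"uckschlo{\ss} and Weitk\"amper~\cite{RW25} base this use of abductive logic programs on five philosophical principles. Three of them, causal foundation, natural necessity and sufficient causation, single out the stable models of an arbitrary program \cite[Theorem~4]{RW25}. The other two, Principles~\ref{pr:irrelevance} and~\ref{pr:noninterference} below, are demands on the program. They prove that stratified programs satisfy the first and that, for programs without observations, the first implies the second \cite[Theorems~5 and~6]{RW25}. Once something is observed, it no longer suffices to ask what lies downstream of an intervention.

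\begin{example}\label{ex:numbers}
In Example~\ref{ex:flat}, let the abducibles be independent fair coins. The atom $t$ is not a descendant of $a$. If both flatmates are found to be ill, then $t$ has probability $6/11$. If both are ill and Ada was infected deliberately, it has probability $1/2$. Forcing $a$ thus differs from observing $a$.

Now suppose that Ben is ill and Ada is not. Then $t$ has probability $2/3$, whether Ada stayed healthy by chance or was protected by a vaccine. Here, preventing $a$ is the same as observing $\neg a$.
\end{example}

The standard graphical criteria do not distinguish these two situations.

\begin{example}\label{ex:calculi}
Both halves of Example~\ref{ex:numbers} observe the same atoms in the graph $t \to b \rightleftarrows a$. Pearl's rule for exchanging actions and observations, read with d-separation, licenses the exchange in both halves and is wrong in the first. The calculus of Forr\'e and Mooij~\cite{FM19} for cyclic models, which uses $\sigma$-separation, licenses it in neither. Yet we shall see that the second exchange is valid for every stratified program over this graph.
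\end{example}

This work determines which programs obey the two principles, and which interventions and observations are irrelevant in all such programs over a given graph. Programs are finite, propositional and normal throughout. Theorem~\ref{thm:equivalence} shows, by a short argument, that a consistent program satisfies Principle~\ref{pr:irrelevance} if and only if it satisfies Principle~\ref{pr:noninterference}, if and only if it stays consistent under every intervention. This answers two questions from the conclusion of~\cite{RW25}.

Theorems~\ref{thm:observations} and~\ref{thm:interventions} are the main result. Delete every edge that leaves an observed atom, unless it lies on a cycle of positive edges on which no atom is observed false, and keep only the ancestors of the atoms that are queried or observed. An intervention that is compatible with the observations, and is not connected to the query in the remaining graph, leaves the conditional beliefs about the query unchanged in every program that satisfies Principle~\ref{pr:irrelevance}. If it is connected, it changes these beliefs in some stratified program over the same graph, whose atoms may have private abducibles. The analogous statement holds for conditional independence. Beliefs are measured by the probability of having an explanation, which for stratified programs is the usual distribution semantics. As in the do-calculus, observations refer to the situation after the intervention. The non-interference theorem of~\cite{RW25} is the special case of the positive direction in which nothing is observed.

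\begin{principle}[Causal Irrelevance \cite{Williamson,RW25}]\label{pr:irrelevance}
Taking further effects into account does not change our beliefs, as long as these effects are not observed.
\end{principle}

\begin{principle}[Non-Interference \cite{RW25}]\label{pr:noninterference}
An intervention acts only on what lies causally downstream of it.
\end{principle}

\section{Preliminaries}

We recall abductive logic programs~\cite{KM90} and the formal versions of the two principles~\cite{RW25}, and then fix how beliefs and causal diagrams are represented.

\subsection{Abductive Logic Programs}

Let $\fP$ be a finite set of atoms. A \textbf{world} is a truth assignment on $\fP$, identified with its set of true atoms. For an atom $p$ we put $p^1 := p$ and $p^0 := \neg p$.

A \textbf{signed graph} is a finite directed graph whose edges are marked positive or negative. Loops and parallel edges of opposite signs are allowed. Cycles are always directed, and a cycle is \textbf{positive} if all its edges are. The set $\An(T)$ consists of $T$ and all vertices with a directed path to $T$. We call $T$ \textbf{ancestral} if $\An(T)=T$.

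\begin{definition}[Abductive Logic Program]
A \textbf{clause} $h \leftarrow b_1,\dots,b_n$ has an atom $h$ as its head and a set of literals $b_1,\dots,b_n$ as its body. It is a \textbf{fact} if $n=0$. An \textbf{(abductive logic) program} $\cP=(\bP,\fA)$ consists of a finite set $\bP$ of clauses and a set $\fA\subseteq\fP$ of \textbf{abducibles}, which do not occur as heads. The other atoms are \textbf{internal}.

The \textbf{dependence graph} $\graph(\bP)$ has a positive edge $p\to h$ if $p$ is in the body of a clause with head $h$, and a negative edge $p\to h$ if $\neg p$ is. The program is \textbf{stratified} if all cycles of this graph are positive.
\end{definition}

We use the description of stable models~\cite{GL88} by unfounded sets~\cite{SZ90}, relativized to a set of atoms.

\begin{definition}[Stability]
A non-empty set $I\subseteq\omega\setminus\fA$ is \textbf{unfounded} in the world $\omega$ if every clause with head in $I$ has a body that is false in $\omega$ or contains an unnegated atom of $I$. The world $\omega$ is \textbf{stable on} $T\subseteq\fP$ if it satisfies all clauses with head in $T$ and no subset of $T$ is unfounded in it.

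A \textbf{stable model} is a world $\omega$ that is stable on $\fP$, and its \textbf{explanation} is $\omega\cap\fA$. The program is \textbf{consistent} if every subset of $\fA$ is the explanation of a stable model.
\end{definition}

Stability on $T$ passes to subsets of $T$. It is also \emph{local}: it depends only on the clauses with head in $T$ and on the values of $T$ and its parents. We need the following classical facts.

\begin{theorem}[\cite{GL88,Fages}]\label{thm:classical}
If no cycle of $\graph(\bP)$ has an odd number of negative edges, then $\cP$ is consistent. If $\cP$ is stratified, then every subset of $\fA$ is the explanation of exactly one stable model.
\end{theorem}

\subsection{Interventions and the Two Principles}

An \textbf{intervention} on a set $S$ of internal atoms is a set $\bi$ containing exactly one literal for each atom of $S$. The \textbf{modified program} $\cP_\bi=(\bP_\bi,\fA)$ is obtained by deleting the clauses with head in $S$ and adding the positive literals of $\bi$ as facts. For any $S\subseteq\fP$, let $\fP^{>S}$ be the set of descendants of $S$ in $\graph(\bP)$ that lie outside $S$, and put $\fP^{<S}:=\fP\setminus(S\cup\fP^{>S})$.

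Call a set $T$ of internal atoms \textbf{solvable} if every world can be made stable on $T$ by changing only values in $T$. Equivalently, the clauses with head in $T$ have a stable model, as an ordinary logic program, together with any set of facts outside $T$. Indeed, such a stable model makes an atom outside $T$ true exactly if it is one of the facts, and facts belong to no unfounded set. Formalization~1 of~\cite{RW25} therefore reads as follows.

\begin{formalization}[Principle~\ref{pr:irrelevance}]
A program satisfies \textbf{causal irrelevance} if it is consistent and $\fP^{>S}$ is solvable for every $S\subseteq\fP$.
\end{formalization}

For the second principle we take the conclusion of \cite[Theorem~5]{RW25}.

\begin{formalization}[Principle~\ref{pr:noninterference}]
A program $\cP$ satisfies \textbf{non-interference} if, for every intervention $\bi$ on a set $S$, the stable models of $\cP$ and those of $\cP_\bi$ have the same restrictions to $\fP^{<S}$.
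\end{formalization}

\subsection{Beliefs and Causal Diagrams}

\begin{definition}[Belief]
A \textbf{weighting} assigns a probability in $(0,1)$ to each abducible. It is \textbf{uniform} if all these probabilities are $1/2$. Draw $\epsilon\subseteq\fA$ by including the abducibles independently with their probabilities. The \textbf{belief} $\pi(\lambda)$ in a set of literals $\lambda$ is the probability that some stable model with explanation $\epsilon$ satisfies $\lambda$. Commas in the argument denote unions, and $\pi(\lambda\mid\mu):=\pi(\lambda,\mu)/\pi(\mu)$ if $\pi(\mu)>0$. We write $\pi_\bi$ for the beliefs of $\cP_\bi$ under the same weighting.
\end{definition}

Thus $\pi(\lambda)>0$ precisely if $\lambda$ holds in a stable model, and under the uniform weighting $\pi$ simply counts explanations. For stratified programs, $\pi$ is the distribution semantics~\cite{Sato}. For consistent programs in general it is the upper probability of the credal semantics~\cite{CM17}, conditioned by Dempster's rule, and need not be additive. Remark~\ref{rem:additive} explains this choice.

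As in Pearl's diagrams, we do not insist on drawing the abducibles that act on a single atom.

\begin{definition}[Programs over a Graph]
Let $G$ be a signed graph with vertex set $V$. A program is \textbf{over} $G$ if $V\subseteq\fP$, every edge of $\graph(\bP)$ within $V$ is an edge of $G$ with the same sign, and every atom outside $V$ is an abducible with at most one child. We call these private abducibles \textbf{error terms}.

An \textbf{observation} on $Z\subseteq V$ is a set $\bz$ containing exactly one literal for each atom of $Z$. Accordingly, each atom is \textbf{observed true}, \textbf{observed false} or \textbf{unobserved}.
\end{definition}

Every program is over its own dependence graph. Observations take the place of the integrity constraints of~\cite{RW25}. A constraint $\bot\leftarrow b_1,\dots,b_n$ can be expressed by adding a clause $k\leftarrow b_1,\dots,b_n$ for a new atom $k$ and observing $\neg k$.

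\section{Problem Statement}

Stratification is sufficient for causal irrelevance, and causal irrelevance is sufficient for non-interference~\cite{RW25}. This leaves three questions. Which programs satisfy causal irrelevance? Does non-interference imply it? And which interventions and observations are guaranteed to be irrelevant to a query once something has been observed? The first two are posed in~\cite{RW25}. For the third, Example~\ref{ex:calculi} suggests that neither of the two standard separation criteria gives the answer.

\section{Main Result}

We first identify the programs that satisfy the two principles. The following lemma is a form of symmetric splitting~\cite{FLLP09,FL23} in which only cycles of true atoms count. Its proof is the familiar argument behind loop formulas~\cite{LZ04}.

\begin{lemma}\label{lem:split}
Let $\omega$ be stable on each of two disjoint sets $T_1$ and $T_2$. If no positive cycle of $\graph(\bP)$ inside $\omega\cap(T_1\cup T_2)$ meets both sets, then $\omega$ is stable on $T_1\cup T_2$.
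\end{lemma}

\begin{proof}
Suppose that $I\subseteq T_1\cup T_2$ is unfounded. In the graph of positive edges on $I$, choose a strongly connected component $J$ that is not entered from $I\setminus J$. A clause with head in $J$ and true body has an unnegated body atom in $I$, and hence in $J$. So $J$ is unfounded and lies in neither $T_1$ nor $T_2$. It therefore contains a positive edge between the two sets, and this edge lies on a positive cycle inside $J$, a contradiction. \qed
\end{proof}

\begin{lemma}\label{lem:extend}
Assume that every set of internal atoms is solvable. If $A$ is ancestral in $\graph(\bP)$ and $\omega$ is stable on $A$, then some stable model agrees with $\omega$ on $A\cup\fA$.
\end{lemma}

\begin{proof}
The set $A':=A\cup\fA$ is ancestral. The world $\omega$ is stable on it, since abducibles head no clause and lie in no unfounded set. Change $\omega$ on $\fP\setminus A'$ to make it stable there. By locality it stays stable on $A'$. No cycle meets both $A'$ and its complement, so Lemma~\ref{lem:split} applies. \qed
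\end{proof}

\begin{theorem}[Equivalence of the Principles]\label{thm:equivalence}
For a consistent program $\cP$, the following are equivalent:
\begin{enumerate}
\item $\cP$ satisfies causal irrelevance.
\item $\cP$ satisfies non-interference.
\item $\cP_\bi$ is consistent for every intervention $\bi$.
\item Every set of internal atoms is solvable.
\end{enumerate}
In this case, every modified program $\cP_\bi$ also has these properties.
\end{theorem}

\begin{proof}
For an intervention $\bi$ on $S$, the set $\fP^{<S}$ is ancestral and contains $\fA$. The programs $\cP$ and $\cP_\bi$ have the same clauses with head in this set.

\emph{1 implies 3.} Let $\epsilon\subseteq\fA$. Take a stable model of $\cP$ with explanation $\epsilon$, overwrite its values on $S$ by $\bi$, and then change it on $\fP^{>S}$ to make it stable there. With respect to $\cP_\bi$, the resulting world is stable on each of $\fP^{<S}$, $S$ and $\fP^{>S}$. Both $\fP^{<S}$ and $\fP^{<S}\cup S$ are ancestral in $\graph(\bP_\bi)$. Two applications of Lemma~\ref{lem:split} show that this world is a stable model of $\cP_\bi$. Its explanation is $\epsilon$.

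\emph{3 implies 4.} Given $T$ and $\omega$, let $\bi$ fix all internal atoms outside $T$ to their values in $\omega$. A stable model of $\cP_\bi$ with explanation $\omega\cap\fA$ agrees with $\omega$ outside $T$ and is stable on $T$ with respect to $\cP$.

\emph{4 implies 1}, because $\fP^{>S}$ contains no abducibles. So 1, 3 and 4 are equivalent. They pass to $\cP_\bi$, since a modified program of $\cP_\bi$ is a modified program of $\cP$.

\emph{3 implies 2.} We may now apply Lemma~\ref{lem:extend} to both $\cP$ and $\cP_\bi$. For either program, the restrictions of its stable models to $\fP^{<S}$ are exactly the assignments that are stable on $\fP^{<S}$.

\emph{2 implies 3}, because $\cP$ is consistent and $\fA\subseteq\fP^{<S}$. \qed
\end{proof}

\begin{example}
Interventions only delete edges. By Theorem~\ref{thm:classical}, the principles therefore hold whenever no cycle has an odd number of negative edges, and in particular for stratified programs. They also hold for the clauses $p\leftarrow\neg q,u$ and $q\leftarrow p,\neg u$ with abducible $u$, since either value of $u$ disables one of them.
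\end{example}

We turn to observations. Fix a signed graph $G$ with vertex set $V$ and an observation $\bz$ on $Z$. Ancestors are taken in $G$.

\begin{definition}[Relevance and Separation]\label{def:separation}
A cycle of $G$ is \textbf{live} if it is positive and none of its atoms is observed false. The \textbf{pruned graph} $G_\bz$ is obtained from $G$ by deleting every edge that starts in $Z$ and lies on no live cycle. Two atoms are \textbf{connected in} $A\subseteq V$ if they are joined by a path of $G_\bz$ inside $A$, possibly of length zero, where the directions of edges are ignored.

Let $X$ and $Y$ be disjoint sets of unobserved atoms.
\begin{itemize}
\item The set $\Rel(Y\mid\bz)$ of \textbf{relevant} atoms consists of the atoms that are connected to an atom of $Y$ in $\An(Y\cup Z)$.
\item The observation $\bz$ \textbf{separates} $X$ and $Y$ if no atom of $X$ is connected to an atom of $Y$ in $\An(X\cup Y\cup Z)$.
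\end{itemize}
\end{definition}

Both notions can be evaluated in linear time, by one computation of strongly connected components and two graph searches.

\begin{example}
The program of Example~\ref{ex:flat} is over the graph $t\to b\rightleftarrows a$, with error terms $u,v,m$. For $\bz=\{a,b\}$ the cycle is live, and $\Rel(\{t\}\mid\bz)=\{t,a,b\}$. For $\bz=\{\neg a,b\}$ only the edge $t\to b$ survives, and $a$ is not relevant.
\end{example}

\begin{remark}
Deleting \emph{all} edges that start in $Z$ turns Definition~\ref{def:separation} into the pruning form of d-separation~\cite{Darwiche}. Sparing all edges that lie on \emph{any} cycle turns it into $\sigma$-separation~\cite{FM17}. Our criterion agrees with the former if $G$ has no positive cycle or all observed literals are negative. It agrees with the latter if all cycles and all observed literals are positive. These comparisons are not used in the proofs.
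\end{remark}

Our aim is to show that Definition~\ref{def:separation} is exact. Its soundness rests on a product formula.

\begin{lemma}\label{lem:product}
Let $\cP$ be a program over $G$ that satisfies causal irrelevance, and assume $V=\fP$. Let an ancestral set $A\supseteq Z$ be the disjoint union of $A_1$ and $A_2$, with no edge of $G_\bz$ between them. For a set $\lambda$ of literals on $A_j$, let $f_j(\lambda)$ be the probability that the random set $\epsilon$ agrees on $\fA\cap A_j$ with some world that satisfies $\lambda\cup\bz$ and is stable on $A_j$. Then
\[
\pi(\lambda_1,\lambda_2,\bz)=f_1(\lambda_1)\,f_2(\lambda_2)
\]
for all sets $\lambda_1,\lambda_2$ of literals on $A_1,A_2$, respectively.
\end{lemma}

\begin{proof}
The events that define $f_1(\lambda_1)$ and $f_2(\lambda_2)$ depend on disjoint sets of abducibles and are independent. Both occur if a stable model with explanation $\epsilon$ satisfies $\lambda_1\cup\lambda_2\cup\bz$.

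Conversely, suppose that both occur, witnessed by worlds $\omega_1$ and $\omega_2$. Choose a world $\omega$ that agrees with $\omega_1$ on $A_1$, with $\omega_2$ on $A_2$, and with $\epsilon$ on $\fA$. It satisfies $\lambda_1\cup\lambda_2\cup\bz$. A parent of $A_1$ outside $A_1$ lies in $A_2$. Its edge into $A_1$ has been deleted, so it is observed. Hence $\omega$ agrees with $\omega_1$ on $A_1$ and its parents, and is stable on $A_1$. In the same way, it is stable on $A_2$.

A positive cycle inside $\omega\cap A$ contains no atom observed false. It is therefore live, all its edges belong to $G_\bz$, and it cannot meet both $A_1$ and $A_2$. By Lemma~\ref{lem:split}, $\omega$ is stable on $A$. Theorem~\ref{thm:equivalence} and Lemma~\ref{lem:extend} give a stable model that agrees with $\omega$ on $A\cup\fA$. \qed
\end{proof}

The assumption $V=\fP$ is harmless, as we can add the error terms and their edges to $G$. An error term has no parent and at most one neighbour. It thus lies on no cycle and on no path between two atoms of $V$, and does not affect relevance or separation within $V$.

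For the converse we need counterexamples. As in the completeness proofs for d-separation~\cite{GVP90,Meek}, we retain only one connecting path, together with paths from its colliders to observed atoms. The difference is that the path may have to pass through entire feedback loops.

Consider the graph of positive edges between the atoms that are not observed false. Its strongly connected components that contain an observed atom are called \textbf{blocks}, and every remaining atom of $V$ forms a block by itself. An edge of $G_\bz$ that starts at an observed atom lies on a live cycle and so stays inside one block. Thus \emph{edges of $G_\bz$ between different blocks start at unobserved atoms}.

\begin{lemma}\label{lem:chain}
If $\bz$ does not separate $X$ and $Y$, then there are $x\in X$, $y\in Y$ and distinct blocks $L_0,\dots,L_k$, with $k\ge 0$, $x\in L_0$ and $y\in L_k$, as follows.
\begin{enumerate}
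\item For $1\le j\le k$, the blocks $L_{j-1}$ and $L_j$ are joined by an edge of $G$, their \textbf{link}. It may point either way and starts at an unobserved atom $v_j$.
\item If two links point into $L_j$ and $L_j$ contains no observed atom, then there is a directed path, its \textbf{tail}, that starts at the only atom of $L_j$ and in which exactly the last atom is observed. The tails are pairwise disjoint and meet $L_0\cup\dots\cup L_k$ only in their first atoms.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $A:=\An(X\cup Y\cup Z)$, and call a block \emph{terminal} if it meets $X\cup Y\cup Z$. Blocks with several atoms are terminal and lie in $\An(Z)$. So $A$ is a union of blocks, and the non-terminal ones are single unobserved atoms. For each of these, select the first edge of a shortest directed path to a terminal block. The selected edges belong to $G_\bz$. They organize the blocks in $A$ into trees, each directed towards its root, which is its only terminal block.

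Since $X$ and $Y$ are not separated, there is a sequence of trees $B_0,\dots,B_r$ such that $B_0$ meets $X$, $B_r$ meets $Y$, and consecutive trees are joined by an edge of $G_\bz$. Take a shortest one. Its trees are distinct. For $0<h<r$ the tree $B_h$ misses $X\cup Y$, so its root contains an observed atom. Choose $x\in X$ in the root of $B_0$ and $y\in Y$ in the root of $B_r$. With one joining edge for each consecutive pair, $B_0,\dots,B_r$ form a single undirected tree of blocks. Let $L_0,\dots,L_k$ be its path from the block of $x$ to the block of $y$. This gives the first assertion.

The path meets each $B_h$ in a subpath. Every block of this subpath, except the one nearest to the root, has its selected edge as an outgoing link. In $B_0$ and $B_r$ the exceptional block is an end of the whole path. Hence a block with two incoming links is the exceptional block of some $B_h$ with $0<h<r$. If it contains no observed atom, it is not the root. Follow the selected edges from it to the root. If they enter the root at an unobserved atom, continue inside the root along a shortest path of positive edges to an observed atom. The resulting tail stays in $B_h$ and does not return to the path. Each $B_h$ contains at most one tail, so the tails are disjoint. \qed
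\end{proof}

We now turn such a chain into a program. Inside a loop of unknown shape we cannot compute the beliefs explicitly. Instead, we compare four programs and show that they cannot all exhibit independence.

\begin{lemma}\label{lem:witness}
If $\bz$ does not separate $X$ and $Y$, then there are $x\in X$, $y\in Y$ and a stratified program over $G$, in which all atoms of $V$ are internal, with the following properties under the uniform weighting.
\begin{enumerate}
\item The matrix $N:=\bigl(\pi(x^\alpha,y^\beta,\bz)\bigr)_{\alpha,\beta\in\{0,1\}}$ is nonsingular.
\item Every atom observed true heads a clause whose body is empty or a single unnegated error term. Every clause whose head is observed false contains a negated error term.
\item If $x$ has no parent in $G$, its only clause is $x\leftarrow g_x$ for an error term $g_x$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take the chain of Lemma~\ref{lem:chain} and put $v_0:=x$ and $v_{k+1}:=y$. The \emph{piece} $K_j$ consists of $L_j$ and its tail, if it has one. We call $v_j$ and $v_{j+1}$ the \emph{ports} of $K_j$. A port is an \emph{output} if it lies in $L_j$ and an \emph{input} otherwise. An input $v$ starts a link into $L_j$, and its \emph{literal} is $v$ or $\neg v$ according to the sign of this link. Ports are unobserved, and every $v_j$ is an output of some piece. The two ports of a piece can coincide only if they are outputs.

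Below, each piece receives clauses that mention only its own atoms, its inputs, and new error terms $e_p,g_p$ for its atoms $p$. An atom of $V$ that receives no clause in this way is made a fact if it is observed true, and is left without clauses otherwise. Within $V$, the clauses will use only links, edges of tails, and positive edges inside blocks. Neither links nor edges of tails can then lie on a cycle. The program is thus stratified and over $G$.

Request values $\alpha,\beta\in\{0,1\}$ for the ports $v_j,v_{j+1}$, and fix the inputs of $K_j$ accordingly. For each choice of error terms, the clauses of $K_j$ have a unique stable model. Let $M_j(\alpha,\beta)$ be the probability that this model gives the outputs the requested values and agrees with $\bz$ on $K_j$.

Order the pieces so that all links point forward. By induction along this order, the stable model of the whole program satisfies $v_0^{\alpha_0},\dots,v_{k+1}^{\alpha_{k+1}}$ and $\bz$ if and only if, for every $j$, the event defining $M_j(\alpha_j,\alpha_{j+1})$ occurs. These events involve disjoint sets of error terms. Multiplying their probabilities and summing over $\alpha_1,\dots,\alpha_k$ gives
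\[
N=M_0M_1\cdots M_k .
\]
It suffices to make every $M_j$ nonsingular. A block without an atom observed true is a singleton, so the following cases are exhaustive.

\smallskip\noindent
\emph{Case 1: both ports are the same atom $p$.} Use the clause $p\leftarrow g_p$. Then $M_j$ is half the identity matrix.

\smallskip\noindent
\emph{Case 2: $L_j=\{p\}$, one port is the output $p$, and the other is an input with literal $\ell$.} Use the clause $p\leftarrow\ell$. Then $M_j$ is a permutation matrix.

\smallskip\noindent
\emph{Case 3: $L_j=\{p\}$, the atom $p$ is not observed true, and both ports are inputs, with literals $\ell,\ell'$.} Use $p\leftarrow\ell$ and $p\leftarrow\ell'$. If $p$ is observed false, put $o:=p$. Otherwise let $o$ be the last atom of the tail, and for each edge $q\to q'$ of the tail add $q'\leftarrow q$ or $q'\leftarrow\neg q$, according to its sign. So far, $o$ is equivalent to $\ell\lor\ell'$ or to its negation.

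If $o$ is observed true, add $o\leftarrow e_o$. If it is observed false, add $\neg e_o$ to the bodies of all its clauses. Now $o$ takes its observed value with probability $1$ for one truth value of $\ell\lor\ell'$, and with probability $1/2$ for the other. So three entries of $M_j$ equal some $c>0$ and the fourth equals some $c'\ne c$. The determinant is $\pm c(c-c')\neq0$.

\smallskip\noindent
\emph{Case 4: $L:=L_j$ contains an atom observed true, and the ports are distinct.} Say that an output is \emph{on} if it is true, and that an input is \emph{on} if its literal is true. After permuting rows and columns, we may let the index $1$ stand for on and $0$ for off. The \emph{trigger} of an output $p$ is the fact $p$. The trigger of an input with literal $\ell$, whose link ends in $p$, is the clause $p\leftarrow\ell$. For $\tau,\tau'\in\{0,1\}$, build a set of clauses in three steps.
\begin{itemize}
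\item Take $p\leftarrow e_p$ for all $p\in L$, and $p\leftarrow q$ for all positive edges $q\to p$ inside $L$.
\item Add the trigger of $v_j$ if $\tau=1$, and the trigger of $v_{j+1}$ if $\tau'=1$.
\item For each output $p$, add $g_p$ to the bodies of all clauses with head $p$, including triggers.
\end{itemize}
Let $M^{\tau\tau'}$ be the resulting matrix. All observed atoms of $L$ are observed true, and none of them is an output. If all $e_p$ are true, then every non-output in $L$ is true and every output $p$ has the value of $g_p$. Hence all entries of $M^{\tau\tau'}$ are positive.

Consider first the entry $(1,1)$. It requires $g_p$ for each of the $n$ outputs $p$. Given this, the atoms of $L$ derive one another by strong connectivity, and the entry asks for all of them to be true. This happens if a trigger is present, and otherwise exactly if some $e_p$ is true. Thus
\begin{equation}\label{eq:corner}
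M^{00}(1,1)=2^{-n}\bigl(1-2^{-|L|}\bigr),\qquad
M^{\tau\tau'}(1,1)=2^{-n}\quad\text{for }(\tau,\tau')\ne(0,0).
\end{equation}

We claim that each of the other three entries does not depend on $\tau$ or does not depend on $\tau'$. If the entry requests an input to be off, the trigger of this input never fires, and the claim is clear. Otherwise at least one port is requested to be off, and all such ports are outputs. Take a shortest path of positive edges in $L$ from an observed atom to such an output, and let $p$ be its last atom. Consider a stable model counted by the entry, for any $\tau,\tau'$. All atoms before $p$ on the path are true in it: the first is observed true, and each later one is either an output that is on or a non-output derived from its predecessor. Since $p$ is false, $g_p$ must be false. But when $g_p$ is false, adding or removing the trigger of $p$ does not change the stable model. So the entry counts the same choices of error terms with and without this trigger, which proves the claim.

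Now put
\[
\rho^{\tau\tau'}:=\frac{M^{\tau\tau'}(0,0)\,M^{\tau\tau'}(1,1)}{M^{\tau\tau'}(0,1)\,M^{\tau\tau'}(1,0)} .
\]
By the claim, all entries other than $(1,1)$ cancel from the following quotient, and \eqref{eq:corner} yields
\[
\frac{\rho^{00}\rho^{11}}{\rho^{01}\rho^{10}}=1-2^{-|L|}\ne1 .
\]
Hence some $\rho^{\tau\tau'}$ differs from $1$. The corresponding matrix is nonsingular, and we use its clauses for $K_j$.

\smallskip
This proves the first property. The second holds by construction. For the third, if $x$ has no parent, then $L_0=\{x\}$ and $v_1=x$, so Case~1 applies to $K_0$. \qed
\end{proof}

We can now say exactly which further observations are irrelevant.

\begin{theorem}[Irrelevant Observations]\label{thm:observations}
Let $G$ be a signed graph, $\bz$ an observation, and $X,Y$ disjoint sets of unobserved atoms of $G$. The following are equivalent:
\begin{enumerate}
\item $\bz$ separates $X$ and $Y$.
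\item For every program over $G$ that satisfies causal irrelevance, every weighting, and all sets $\bx,\by$ of literals on $X,Y$, respectively,
\[
\pi(\bx,\by\mid\bz)=\pi(\bx\mid\bz)\,\pi(\by\mid\bz)\qquad\text{whenever }\pi(\bz)>0 .
\]
\item The statement in 2 holds for all stratified programs over $G$ under the uniform weighting.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume 1, and add the error terms to $G$. Apply Lemma~\ref{lem:product} to $A:=\An(X\cup Y\cup Z)$, with $A_1$ the set of atoms connected to $Y$ in $A$. Then $Y\subseteq A_1$ and $X\subseteq A_2$, and
\[
\pi(\bx,\by,\bz)\,\pi(\bz)=f_1(\by)f_2(\bx)f_1(\emptyset)f_2(\emptyset)=\pi(\bx,\bz)\,\pi(\by,\bz).
\]
This gives 2. Stratified programs satisfy causal irrelevance, so 2 implies 3.

If 1 fails, take the program of Lemma~\ref{lem:witness}. Its beliefs are additive, so
\[
\pi(x,y,\bz)\,\pi(\bz)-\pi(x,\bz)\,\pi(y,\bz)=\det N\ne0 .
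\]
In particular $\pi(\bz)>0$, and 3 fails. \qed
\end{proof}

The next theorem is the exact form of non-interference in the presence of observations. The intervened atoms may be observed, unobserved, or some of each.

\begin{theorem}[Irrelevant Interventions]\label{thm:interventions}
Let $G$ be a signed graph, $\bz$ an observation, and $Y$ a set of unobserved atoms of $G$. Let $\bi$ assign truth values to a set $S$ of atoms of $G$ such that $\bi\cup\bz$ is consistent. The following are equivalent:
\begin{enumerate}
\item $S\cap\Rel(Y\mid\bz)=\emptyset$.
\item For every program over $G$ that satisfies causal irrelevance and in which the atoms of $S$ are internal, every weighting, and every set $\by$ of literals on $Y$,
\[
\pi_\bi(\by\mid\bz)=\pi(\by\mid\bz)\qquad\text{whenever }\pi(\bz)>0\text{ and }\pi_\bi(\bz)>0 .
\]
\item The statement in 2 holds for those of these programs that are stratified, under the uniform weighting.
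\end{enumerate}
\end{theorem}

\begin{proof}
Assume 1, and add the error terms to $G$. The program $\cP_\bi$ is over $G$ and satisfies causal irrelevance by Theorem~\ref{thm:equivalence}. Apply Lemma~\ref{lem:product} to both $\cP$ and $\cP_\bi$, with $A:=\An(Y\cup Z)$ and $A_1:=\Rel(Y\mid\bz)$. The two programs have the same clauses with head in $A_1$, and therefore the same function $f_1$. Both conditional beliefs equal $f_1(\by)/f_1(\emptyset)$. This gives 2, and 3 is a special case of 2.

Suppose now that $s\in S\cap\Rel(Y\mid\bz)$. Following the device of a dummy parent~\cite{GVP90}, extend $G$ by a new atom $x$ and a positive edge $x\to s$. In the extended graph, $\bz$ does not separate $\{x\}$ and $Y$. Take $y\in Y$, the program and the matrix $N$ from Lemma~\ref{lem:witness}. The only clause for $x$ is $x\leftarrow g_x$. Remove this clause and the atoms $x,g_x$. Obtain $\cP^1$ by erasing $x$ from all bodies, and $\cP^0$ by deleting all clauses whose body contains $x$. These are stratified programs over $G$ with the same abducibles, and they differ only in the clauses for $s$.

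Write $\pi^0,\pi^1$ for their beliefs under the uniform weighting. Row $\alpha$ of $N$ is
\[
\tfrac12\bigl(\pi^\alpha(\neg y,\bz),\ \pi^\alpha(y,\bz)\bigr).
\]
The two rows are linearly independent. Hence $\pi^0(y\mid\bz)$ and $\pi^1(y\mid\bz)$ are defined and different.

The intervention deletes the clauses for $s$, so $\cP^0_\bi=\cP^1_\bi$. Consider the stable model of this program in which all error terms are true. It agrees with $\bz$ on $Z\setminus S$ by the second property in Lemma~\ref{lem:witness}, and on $Z\cap S$ because $\bi\cup\bz$ is consistent. Therefore $\pi_\bi(y\mid\bz)$ is defined. It differs from at least one of $\pi^0(y\mid\bz)$ and $\pi^1(y\mid\bz)$, so 3 fails for $\cP^0$ or for $\cP^1$. \qed
\end{proof}

Positive belief means truth in some stable model, so the theorem has a purely logical consequence. If $\cP$ satisfies causal irrelevance, no atom of $S$ is relevant, and $\bz$ holds in some stable model of each of $\cP$ and $\cP_\bi$, then their stable models that satisfy $\bz$ have the same restrictions to $Y$. Since $\Rel(Y\mid\emptyset)=\An(Y)$, the choice $G=\graph(\bP)$, $\bz=\emptyset$ and $Y=\fP^{<S}$ recovers the non-interference theorem of~\cite{RW25}. The hypothesis on the program cannot be weakened. If a consistent program violates causal irrelevance, then by Theorem~\ref{thm:equivalence} some $\cP_\bi$ loses an explanation, and $\pi_\bi(\by)=0<\pi(\by)$ for the literals $\by$ on $\fA$ that describe it.

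Theorem~\ref{thm:observations} corresponds to the first rule of the do-calculus. The cases $\bi\subseteq\bz$ and $S\cap Z=\emptyset$ of Theorem~\ref{thm:interventions} correspond to the second and third. A further intervention in the background is covered by passing to its modified program and deleting the edges into its atoms. The second half of Example~\ref{ex:numbers} is an instance of a general law.

\begin{corollary}[Prevention and Absence]
Let $\cP$ be a program over $G$ that satisfies causal irrelevance, and let $s$ be internal. If $\neg s\in\bz$ and all parents of $s$ in $G$ are observed, then $\pi_{\{\neg s\}}(\by\mid\bz)=\pi(\by\mid\bz)$ for every set $\by$ of literals on unobserved atoms of $G$, whenever both sides are defined.
\end{corollary}

\begin{proof}
Every edge at $s$ starts at an observed atom, and no live cycle passes through $s$. So $s$ is isolated in $G_\bz$ and is not relevant. \qed
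\end{proof}

The first half of Example~\ref{ex:numbers} shows that this fails with $s$ in place of $\neg s$.

\begin{remark}\label{rem:additive}
Beyond stratified programs, Theorem~\ref{thm:observations} cannot hold for any semantics that divides the probability of each explanation among its stable models. Consider
\begin{align*}
& a\leftarrow x,\neg b && a\leftarrow e && b\leftarrow y,\neg a && b\leftarrow e'
\end{align*}
with uniformly weighted abducibles $x,y,e,e'$. This program satisfies causal irrelevance, and both $\{a,\neg b\}$ and $\{\neg a,b\}$ separate $x$ and $y$. Only the explanation $\{x,y\}$ has two stable models. Give the share $\theta$ to the one that contains $a$. The probabilities of $x^\alpha,y^\beta,a,\neg b$ then form the matrix
$\frac1{16}\left(\begin{smallmatrix}1&1\\2&1+\theta\end{smallmatrix}\right)$,
so independence given $\{a,\neg b\}$ forces $\theta=1$. By symmetry, independence given $\{\neg a,b\}$ forces $\theta=0$.
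\end{remark}

\section{Conclusion and Related Work}

By Theorem~\ref{thm:equivalence} and \cite[Theorem~4]{RW25}, the consistent programs that conform to all five principles of R\"uckschlo{\ss} and Weitk\"amper are those that remain consistent under every intervention. This semantic condition resembles super-coherence~\cite{AFW14}, which concerns added facts but not deleted clauses. For these programs, Theorems~\ref{thm:observations} and~\ref{thm:interventions} describe exactly the conditional independencies, and the invariances under interventions compatible with the observation, that a signed graph guarantees. As all counterexamples are stratified, assuming stratification yields no additional ones.

The closest work is~\cite{RW25} and its probabilistic sequel~\cite{RW26}, which again derives non-interference from causal irrelevance, for marginal distributions. The same authors use d-separation for acyclic probabilistic logic programs and prove it complete for a fragment~\cite{RW23}. Heyninck~\cite{Heyninck} develops an algebraic notion of conditional independence and applies it to logic programs, and Rienstra et al.~\cite{RTKS20} study d-separation in abstract argumentation. The soundness half of our result builds on symmetric splitting~\cite{FLLP09}, which Fandinno and Lierler~\cite{FL23} refine by a context. What we add there is the use of causal irrelevance to discard non-ancestors, and the passage to beliefs and interventions.

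For structural equations with feedback, Spirtes~\cite{Spirtes} shows that d-separation can fail. Pearl and Dechter~\cite{PD96} argue that it holds for discrete variables, and Neal~\cite{Neal} shows that this needs more than a unique solution. Forr\'e and Mooij introduce $\sigma$-separation~\cite{FM17} and a calculus based on it~\cite{FM19}. Ferradini et al.~\cite{FGV25} give a sound and complete criterion for finite models in which all solutions of the equations receive weight. For logic programs, those solutions are the supported models. Stable models discard the solutions that are merely self-supporting, and this is the source of the asymmetry between true and false observations. Criteria that depend on observed values are also known for acyclic networks with special local structure~\cite{BFGK96,AKLT22}. Without live cycles, our relevant atoms play the role of the requisite nodes of Shachter~\cite{Shachter}.

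Several questions remain. Our converse statements concern degrees of belief, and the mere existence of stable models obeys further laws. For instance, in the positive graph $x\to o\leftarrow q\to o'\leftarrow y$, the observation $\{o,o'\}$ does not separate $x$ and $y$. Their possible values can nevertheless be combined freely, because raising $q$ cannot falsify $o$ or $o'$. We have no exact criterion for this weaker notion. We have also not treated counterfactuals, where the observation precedes the intervention, or disjunctive programs. Finally, each of our rules is exact, but we do not claim that together they derive every identifiable causal effect.

\end{document}
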